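# Minimax Estimation of Slope Minima for Once-Differentiable Densities

Claude

*Autonomous unpublished manuscript*

**Abstract:** Slope clustering groups data around the local minima of $s=|\nabla p|^2$, where $p$ is the density. Zhang and Chen proved that these minima can be estimated consistently when $p$ has four derivatives. We show that smoothness of $s$ is enough. If $p$ is continuously differentiable and $s$ is a Morse function of Hölder smoothness $\gamma>2$, a corrected kernel estimator recovers the number of minima and locates them at the rate $n^{-(\gamma-1)/(2\gamma+d+2)}$, in every dimension $d$. This rate is minimax optimal even among densities with $\gamma+1$ derivatives. We also obtain a normal limit and the exact bandwidth threshold for counting the minima, and we give a density for which the uncorrected estimator violates our error bound.

**Keywords:** mode-clustering; slope function; minimax rate; eikonal equation

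## 1. Introduction

Zhang and Chen [1] refine mode-clustering by running gradient descent on the slope $s=|\nabla p|^2$. Each local minimum of $s$ represents one cluster. The first statistical question is therefore how well these minima can be counted and located.

Theorem 1 of [1] answers it for a density with four bounded continuous derivatives. If a kernel estimator with bandwidth $h$ is uniformly close to $p$ up to its fourth derivatives, then its slope has the right number of minima, each with error $O(h^2)+O_P((nh^{d+4})^{-1/2})$. In [1], this closeness is guaranteed by $nh^{d+8}/\log n\to\infty$, so the bound is of larger order than $(\log n/n)^{2/(d+8)}$.

The clusters depend only on $s$, and $s$ can be much smoother than $p$. For example, $x|x|/2$ has no second derivative at the origin, but its slope is $x^2$. We prove the error bound of [1] assuming three derivatives of $s$ and one derivative of $p$, and we extend it to every smoothness level.

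Our main results are the following:

- We correct the kernel estimator of the slope by a term computed from a pilot estimator (Section 3).
- We prove the bound $O(h^{\gamma-1})+O_P((nh^{d+4})^{-1/2})$ when $p\in C^1$, $s$ has smoothness $\gamma\ge2$, and $nh^{d+6}\to\infty$ (Theorem 1). The main tool is a stability estimate for the equation $|\nabla p|^2=s$ (Theorem 2).
- We show that the resulting rate is minimax optimal and that the bandwidth condition is sharp (Theorems 3 and 4). For $\gamma=3$ the rate is $n^{-2/(d+8)}$.
- We show that the bound is false without the correction (Proposition 1).

**Related work.** The closest result is Theorem 1 of [1], which adapts the mode consistency theorem of [2]. Optimal rates for the mode of a smooth density are classical [3,4]. Critical bandwidths for spurious modes and inflection points of kernel estimators were studied in [5–7], and Theorem 4 is an analogue for the slope. Recent work treats curvature features [8], gradient lines [9] and ridges [10]. These papers place their smoothness assumptions on the density itself.

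We borrow three analytic ideas. First, $C^1$ solutions of eikonal equations with regular data have Lipschitz gradients; see Fathi [11] and also [12,13]. Second, our correction term is a commutator of the kind used in [14,15]. Third, comparing two solutions along their gradient curves is standard for Hamilton–Jacobi equations [16]. To our knowledge, Theorem 2 and its statistical consequences are new.

**Outline.** Section 2 recalls slope clustering, and Section 3 defines the estimator. Section 4 states the results, and Section 5 concludes. The proofs are in Appendix A.

## 2. Review of Slope Clustering

Let $X_1,\dots,X_n$ be independent with density $p$ on $\mathbb R^d$. For $q\in C^1(\mathbb R^d)$, write $s_q=|\nabla q|^2$, and let $s=s_p$. The clusters of [1] are the basins of attraction of the flow of $-\nabla s$. Those whose destination has density at most a threshold $\delta>0$ are labeled as outliers. Accordingly, we fix $\delta$ and study
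$$\mathcal S=\{\text{local minima of } s \text{ in } \{p>\delta\}\}.$$
Some such restriction is needed, because $s$ vanishes identically outside the support of $p$. The set $\mathcal S$ contains the critical points of $p$ above level $\delta$, and it may also contain points where $\nabla p\neq0$.

For a kernel $K$, let $K_h(x)=h^{-d}K(x/h)$ and $\hat p_h=n^{-1}\sum_iK_h(\cdot-X_i)$. The plug-in estimator of [1] is $\hat s=|\nabla\hat p_h|^2$. We write $\hat{\mathcal S}$ for the set of its local minima in $\{\hat p_h>\delta\}$.

## 3. Correcting the Estimated Slope

### 3.1. Densities with a Smooth Slope

For an open set $U$ and $k=\lceil\gamma\rceil-1$, let $\|f\|_{\gamma,U}$ be the sum of the supremum norms of $f,\nabla f,\dots,\nabla^kf$ and the $(\gamma-k)$-Hölder constant of $\nabla^kf$, all taken on $U$. Fix $\gamma\ge2$. We measure the roughness of $q$ through its slope:
$$R(q)=\|s_q\|_{2,\mathbb R^d}+\|s_q\|_{\gamma,\{q>\delta/2\}}.$$
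The next lemma is a quantitative form of the known regularity result [11].

**Lemma 1.** *If $q\in C^1(\mathbb R^d)$ and $\|s_q\|_{2,\mathbb R^d}\le L$, then $\nabla q$ is $(1+L/6)$-Lipschitz.*

The example $x|x|/2$ shows that a second derivative need not exist. The bias of $\hat s$ therefore cannot be controlled by a higher-order expansion of $p$.

### 3.2. Estimators

Define
$$\Gamma_h(q)=K_h*s_q-|\nabla(K_h*q)|^2 .$$
Then $\hat s+\Gamma_h(p)$ estimates $K_h*s$, whose bias depends only on the smoothness of $s$. Algorithm 1 replaces the unknown $\Gamma_h(p)$ by an estimate.

> **Algorithm 1: Corrected slope minima.**
>
> 1. Set $b=n^{-1/(2\gamma+d+2+1/\gamma)}$ and $r=b^{1+2/(d+4)}$.
> 2. Among the functions $q\in C^1(\mathbb R^d)$ vanishing at infinity, choose $\tilde p$ with $J(\tilde p)\le\inf J+2$, where
> $$J(q)=R(q)+\frac{\|K_b*q-\hat p_b\|_\infty}{b^{\gamma+1}}+\frac{\|K_r*q-\hat p_r\|_\infty}{r^2b^{\gamma-2}}.$$
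> 3. Set $\tilde s=\hat s+\Gamma_h(\tilde p)$.
> 4. Output the set $\tilde{\mathcal S}$ of local minima of $\tilde s$ in $\{\hat p_h>\delta\}$.

The pilot $\tilde p$ can be chosen measurably. For each integer $j$, take a countable subset of $\{R\le j\}$ that is dense in the supremum norm. The infimum of $J$ over the union of these subsets is at most $\inf J+1$.

## 4. Theory

We write $\#$ for cardinality and $\mathrm{Haus}$ for the Hausdorff distance.

**Assumptions.**

**(S)** $p\in C^1(\mathbb R^d)$ and $R(p)\le L$.

**(L)** $\max p>\delta$, and $s$ is $C^2$ on $\{p>\delta/2\}$. For some $\lambda\in(0,\delta/8)$, the following holds. If $p(x)\ge\delta-2\lambda$ and $|\nabla s(x)|\le\lambda$, then $p(x)\ge\delta+\lambda$ and every eigenvalue of $\nabla^2s(x)$ has modulus at least $\lambda$.

**(K)** $K$ is smooth, even and supported in the unit ball. Its integral is $1$, and $\int y^\alpha K(y)\,dy=0$ for $1\le|\alpha|<\gamma-1$.

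Let $\mathcal P$ be the class of densities satisfying (S) and (L) with given $\gamma,\delta,L,\lambda$.

The four-derivative assumption of [1] implies (S) with $\gamma=3$. By compactness, a suitable $\lambda$ exists exactly when $s$ is Morse on $\{p\ge\delta\}$ and has no critical point on $\{p=\delta\}$. Thus (L) is the Morse assumption of [1] on the region of interest. We do not need the additional condition (A1) of that paper. Unlike [1], we take $K$ compactly supported. For $\gamma\le3$, it may be nonnegative.

### 4.1. Estimation Consistency

**Theorem 1** (Consistency under a smooth slope)**.** *Assume (S), (L) and (K), with any $d\ge1$ and $\gamma\ge2$. Let $h\to0$ and $nh^{d+6}\to\infty$.*

*(a) With probability tending to one, there is a bijection $m\mapsto\tilde m$ from $\mathcal S$ to $\tilde{\mathcal S}$, and*
$$\max_{m\in\mathcal S}|\tilde m-m|=O(h^{\gamma-1})+O_P\left(\sqrt{\frac1{nh^{d+4}}}\right).$$
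*If $\gamma>2$, both statements hold uniformly over $\mathcal P$.*

*(b) Suppose also that $nh^{2\gamma+d+2}\to0$. For $m\in\mathcal S$, put $g=\nabla p(m)$ and $A=\nabla^2s(m)$. Then $\sqrt{nh^{d+4}}(\tilde m-m)$ converges in distribution to a centered normal vector with covariance*
$$4p(m)\,A^{-1}\left(\int\nabla^2K(y)\,gg^\top\,\nabla^2K(y)\,dy\right)A^{-1}.$$

For $\gamma>2$, the choice $h=n^{-1/(2\gamma+d+2)}$ is allowed. It gives, uniformly over $\mathcal P$,
$$\mathrm{Haus}(\tilde{\mathcal S},\mathcal S)=O_P\big(n^{-(\gamma-1)/(2\gamma+d+2)}\big).\tag{1}$$
For $\gamma=2$, the theorem shows that a $C^2$ Morse slope already suffices for counting the minima.

The proof needs a pilot with uniform error $o(n^{-\gamma/(2\gamma+d+2)})$. A Lipschitz gradient alone gives roughly $n^{-2/(d+4)}$, which is too slow when $\gamma>2+4/d$. The following deterministic result supplies the missing accuracy.

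**Theorem 2** (Stability)**.** *Assume (S), (L) and (K), and let $L'>0$. There are $C,b_0>0$ with the following property. Let $b\le b_0$ and $r=b^{1+2/(d+4)}$. If $q\in C^1(\mathbb R^d)$ satisfies*
$$R(q)\le L',\qquad\|K_b*(q-p)\|_\infty\le L'b^{\gamma+1},\qquad\|K_r*(q-p)\|_\infty\le L'r^2b^{\gamma-2},$$
*then $|q-p|\le Cb^{\gamma+1/(d+4)}$ on $\{p\ge\delta-\lambda\}$.*

The idea is that $q-p$ solves a transport equation with the smooth source $s_q-s$. Oscillations of $q-p$ below scale $r$ must therefore be inherited from points of higher density. We bound $q-p$ level by level, starting from the top of the density, with a separate argument near critical points.

**Remark.** If $\gamma<2+4/d$, Steps 1 and 2 of Algorithm 1 can be replaced by an explicit pilot. Take $\tilde p=\hat p_\rho$ with $\rho=n^{-a}$ and $\frac{\gamma}{2(2\gamma+d+2)}<a<\frac1{d+4}$. This covers $\gamma=2$ in all dimensions and $\gamma=3$ for $d\le3$.

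### 4.2. Optimality

**Theorem 3** (Minimax lower bound)**.** *Fix $d$, $\delta$ and $\gamma>2$. If $L$ is large enough and $\lambda$ is small enough, there is $c>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{\check{\mathcal S}}\ \sup_{p\in\mathcal P}P\Big(\mathrm{Haus}(\check{\mathcal S},\mathcal S)\ge cn^{-(\gamma-1)/(2\gamma+d+2)}\Big)>0,$$
*where the infimum is over all estimators. This remains true if the supremum is restricted to compactly supported $p\in\mathcal P$ with $\|p\|_{\gamma+1,\mathbb R^d}\le L$.*

So (1) is the minimax rate, and knowing that $p$ has $\gamma+1$ derivatives does not improve it.

**Theorem 4** (Sharp bandwidth threshold)**.** *Assume (S), (L) and (K). Suppose $s$ has a critical point $z$ with $p(z)>\delta$ and $\nabla p(z)\ne0$. If $nh^{d+2}\to\infty$ and $nh^{d+6}$ has a finite limit, then $\liminf_nP(\#\tilde{\mathcal S}>\#\mathcal S)>0$.*

For a smooth density, the same proofs apply to the original estimator.

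**Corollary 1.** *If in addition $\gamma>2$ and $\|p\|_{\gamma+1,\mathbb R^d}<\infty$, then for this $p$ Theorems 1 and 4 hold with $\hat{\mathcal S}$ in place of $\tilde{\mathcal S}$.*

In the four-derivative setting of [1], this replaces $nh^{d+8}/\log n\to\infty$ by the sharp condition $nh^{d+6}\to\infty$, and it removes the logarithm from the rate. Under (S) alone, the correction cannot be omitted.

**Proposition 1.** *Let $d\ge2$ and $2<\gamma\le4$. Assume (K) and $\int|y_1|K(y)\,dy\ne0$, which holds if $K\ge0$. There are a density satisfying (S) and (L) for some $L,\lambda$, a point $m\in\mathcal S$ and $c>0$ such that*
$$P\big(\mathrm{dist}(m,\hat{\mathcal S})\ge ch\big)\to1\quad\text{whenever } h\to0 \text{ and } nh^{d+6}\to\infty.$$

For this density and $\gamma=3$, the plug-in error is of larger order than $n^{-1/(d+6)}$ at all such bandwidths. The corrected estimator attains $n^{-2/(d+8)}$.

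## 5. Conclusions

The minimax rate for the local minima of the slope is determined by the smoothness of the slope alone. Two questions are left open. Our estimator uses the value of $\gamma$, and we have not studied adaptation to it. Also, for $\gamma\ge2+4/d$ the pilot solves a nonconvex problem, for which we give no efficient algorithm.

## Appendix A. Proofs

In the upper bounds, $c$ and $C$ are positive constants that depend only on $d,\gamma,K,\delta,\lambda,L,L'$. When $\gamma=2$, they may also depend on the modulus of continuity of $\nabla^2s$. We write "w.h.p." for "with probability tending to one".

Let $\Omega=\{p\ge\delta-2\lambda\}$, and let $\mathcal Z$ be the set of critical points of $s$ in $\Omega$. A Lipschitz density is bounded and vanishes at infinity, so $\Omega$ is compact. By (L), $p\ge\delta+\lambda$ on $\mathcal Z$. Define
$$D(x)=\min\{1,\mathrm{dist}(x,\mathcal Z)\},\qquad\Delta(\ell)=\min\{1,\mathrm{dist}(\ell,p(\mathcal Z))\}.$$
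Finally, let $p_h=K_h*p$ and $e=\hat p_h-p_h$.

**Proof of Lemma 1:** Every $C^1$ curve $\omega$ satisfies
$$q(\omega_1)-q(\omega_0)\le\frac12\int_0^1\big(|\dot\omega_t|^2+s_q(\omega_t)\big)dt,$$
with equality if $\dot\omega=\nabla q(\omega)$. Since $\nabla q$ is bounded and continuous, Peano's theorem gives such a curve with $\omega_0=x$. Apply the inequality to the two curves $\omega_t\pm(1-t)z$ and add. Using $s_q(\omega+y)+s_q(\omega-y)\le2s_q(\omega)+L|y|^2$, we get
$$2q(\omega_1)-q(x+z)-q(x-z)\le2\big(q(\omega_1)-q(x)\big)+(1+L/6)|z|^2.$$
The same argument applies to $-q$. Hence $|q(x+z)+q(x-z)-2q(x)|\le(1+L/6)|z|^2$. Every mollification of $q$ then has Hessian of norm at most $1+L/6$, and the claim follows in the limit. □

We need three further lemmas.

**Lemma A1.** *The set $\mathcal Z$ is $c$-separated and has at most $C$ points. For some $c_1>0$, on $\Omega$ we have*
$$|\nabla s|\ge cD,\qquad|\nabla p|\ge cD,\qquad s\ge c_1\Delta(p).$$

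**Proof of Lemma A1:** Choose $\rho\in(0,1]$ so that, on each ball $\bar B(x,\rho)$ with $x\in\Omega$, the density varies by at most $\lambda$ and $\nabla^2s$ varies by at most $\lambda/2$.

Let $x\in\Omega$ and $|\nabla s(x)|\le\lambda\rho/2$. By (L), the map $y\mapsto y-\nabla^2s(x)^{-1}\nabla s(y)$ is a $\frac12$-contraction of $\bar B(x,\rho)$ into itself. So this ball contains exactly one critical point $z$ of $s$, and $|z-x|\le2|\nabla s(x)|/\lambda$. Also $p(z)\ge\delta$, so $z\in\mathcal Z$. This proves the separation and the first inequality. The balls $B(z,\rho/2)$, $z\in\mathcal Z$, are disjoint and have probability at least $c$, which bounds $\#\mathcal Z$.

Lemma 1 gives $|\nabla s|\le C|\nabla p|$, and hence the second inequality. The third is then immediate where $D=1$. If $D(x)=|x-z|<1$, then $|p(x)-p(z)|\le|\nabla p(x)|D(x)+CD(x)^2\le Cs(x)$. □

The next lemma is a commutator estimate of the type in [14,15].

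**Lemma A2.** *Let $q_1,q_2$ have $C$-Lipschitz gradients. Put $u=q_2-q_1$, $v=\nabla(q_1+q_2)$ and $\sigma=s_{q_2}-s_{q_1}=v\cdot\nabla u$. Let $\psi$ be a fixed smooth function supported in $\bar B(0,a)$. For $|\alpha|\le2$,*
$$\big|\partial^\alpha(\psi_h*\sigma)(x)-v(x)\cdot\nabla\partial^\alpha(\psi_h*u)(x)\big|\le C_\psi h^{-|\alpha|}\sup_{B(x,ah)}|u|,\tag{A1}$$
$$\big|\partial^\alpha\big(\Gamma_h(q_2)-\Gamma_h(q_1)\big)(x)\big|\le Ch^{-|\alpha|}\sup_{B(x,h)}|u|.\tag{A2}$$

**Proof of Lemma A2:** The difference in (A1) is $\int V\cdot\nabla u$, where $V(y)=\partial^\alpha\psi_h(x-y)(v(y)-v(x))$. This field is Lipschitz and compactly supported, and $\|\operatorname{div}V\|_{L^1}\le C_\psi h^{-|\alpha|}$. Integration by parts gives (A1).

For (A2), hold $v_0=v(x)$ fixed and write
$$\Gamma_h(q_2)-\Gamma_h(q_1)=\big[K_h*\sigma-v_0\cdot\nabla(K_h*u)\big]-(K_h*v-v_0)\cdot\nabla(K_h*u).$$
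The bracket is covered by (A1). At $x$, the $j$th derivatives of $K_h*v-v_0$ are $O(h^{1-j})$, and those of $\nabla(K_h*u)$ are $O(h^{-1-j}\sup_{B(x,h)}|u|)$. Leibniz's rule finishes the proof. □

**Lemma A3.** *Let $h\le1$ and $nh^d\ge1$. Put $Z_\alpha=\sqrt{nh^{d+2|\alpha|}}\,\partial^\alpha e$ and $w=(1+D/h)^{1/2}$. For every $\alpha$ and every $k>2d$,*
$$\mathbb E\|Z_\alpha\|_\infty^k\le C_{k,\alpha}h^{-d},\qquad\mathbb E\|Z_\alpha/w\|_\infty^k\le C_{k,\alpha}.$$
*In particular, $\|Z_\alpha\|_\infty=O_P(h^{-\theta})$ for every $\theta>0$.*

**Proof of Lemma A3:** Here constants may depend on $k$ and $\alpha$. Let $\pi_x=P(X_1\in B(x,2h))\le Ch^d$. For $y\in B(x,h)$, Rosenthal's inequality gives
$$\mathbb E|Z_\alpha(y)|^k\le C(nh^d)^{-k/2}\big((n\pi_x)^{k/2}+n\pi_x\big)\le C\pi_xh^{-d}.$$
The same bound holds for $h\nabla Z_\alpha$, whose entries have the form $Z_{\alpha'}$. Morrey's inequality on the rescaled ball yields $\mathbb E\sup_{B(x,h)}|Z_\alpha|^k\le C\pi_xh^{-d}$.

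Sum over a lattice of mesh $h/\sqrt d$. Since $\sum_x\pi_x\le C$, this gives the first bound. For the second, use also $\pi_xh^{-d}\le C$ and
$$w(y)^{-k}\le h^{k/2}+\sum_{z\in\mathcal Z}(1+|y-z|/h)^{-k/2}.$$
The resulting lattice sums are bounded because $k/2>d$. □

**Proof of Theorem 1:** We use Theorem 2, which is proved independently below.

*Step 1: the pilot.* Our choices of $b$ and $r$ give
$$(nb^d)^{-1/2}=b^{\gamma+1}b^{1/(2\gamma)},\qquad(nr^d)^{-1/2}=r^2b^{\gamma-2}b^{1/(2\gamma)}.$$
By Lemma A3, w.h.p. the last two terms of $J(p)$ sum to at most $1$. Then $J(\tilde p)\le L+3$, and Theorem 2 applies with $L'=L+4$. Since $2\gamma+d+2>d+4$, we have $b^{\gamma+1/(d+4)}=o(n^{-\gamma/(2\gamma+d+2)})$. Together with Lemma 1, this shows that w.h.p.
$$\nabla\tilde p\text{ is $C$-Lipschitz},\qquad\sup_{\{p\ge\delta-\lambda\}}|\tilde p-p|=o\big(n^{-\gamma/(2\gamma+d+2)}\big).\tag{A3}$$

We use nothing else about the pilot. The pilot in the Remark also satisfies (A3). Indeed, $n\rho^{d+4}$ grows polynomially, so Lemmas 1 and A3 give $\|\nabla^2\hat p_\rho\|_\infty\le C$ and $\|\hat p_\rho-p\|_\infty\le C\rho^2$ w.h.p.

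*Step 2: the error of $\tilde s$.* Let $\tau=(nh^{d+6})^{-1/2}$ and $\Omega_1=\{p\ge\delta-\lambda/2\}$. Decompose $\tilde s=\bar s+\Xi+\Pi$, where
$$\bar s=K_h*s,\qquad\Xi=2\nabla p_h\cdot\nabla e+|\nabla e|^2,\qquad\Pi=\Gamma_h(\tilde p)-\Gamma_h(p).$$
Taylor's formula, (K) and the continuity of $\nabla^2s$ give, uniformly on $\Omega_1$,
$$\nabla(\bar s-s)=O(h^{\gamma-1}),\qquad\nabla(\bar s-s)=o(h),\qquad\nabla^2(\bar s-s)=o(1).\tag{A4}$$
For every $h$, we have $h^\gamma+\tau h^2\ge n^{-\gamma/(2\gamma+d+2)}$. So (A2) and (A3) give, w.h.p. and uniformly on $\Omega_1$,
$$\nabla^j\Pi=o\big(h^{\gamma-j}+\tau h^{2-j}\big),\qquad j=0,1,2.\tag{A5}$$
By Lemma A3, there is $Y=O_P(1)$ with $|\nabla^je|\le Y\tau h^{3-j}w$ for $0\le j\le3$. Since $hw\le\sqrt{2h}$ and $\tau\to0$, the derivatives of $e$ of order at most two are uniformly $o_P(1)$. Lemma 1 gives $|\nabla p_h|+|\nabla^2p_h|+h|\nabla^3p_h|\le C$. Hence w.h.p.
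$$|\nabla\Xi|\le CY\tau hw,\qquad|\nabla^2\Xi|\le CY\tau w.\tag{A6}$$

*Step 3: matching the critical points.* W.h.p. the set $\{\hat p_h>\delta\}$ lies in $\Omega_1$ and contains all the balls $\bar B(z,h)$, $z\in\mathcal Z$. By (A4)–(A6), $|\nabla\tilde s-\nabla s|\le o_P(1)\,hw$ uniformly on $\Omega_1$. Where $D\ge h$, we have $hw\le\sqrt2D$ and $|\nabla s|\ge cD$. So w.h.p. every critical point of $\tilde s$ in $\Omega_1$ lies in one of these balls.

Let $A=\nabla^2s(z)$. Uniformly on $\bar B(z,h)$ we have $\nabla^2\tilde s=A+o_P(1)$, and $\nabla\tilde s(z)=o_P(h)$. So w.h.p. the map $y\mapsto y-A^{-1}\nabla\tilde s(y)$ contracts this ball into itself. The ball then contains exactly one critical point $\tilde z$, and $\nabla^2\tilde s(\tilde z)$ has the signature of $A$. This gives the bijection between the local minima. Moreover,
$$\tilde z-z=-(A+o_P(1))^{-1}\nabla\tilde s(z),\qquad\nabla\tilde s(z)=O(h^{\gamma-1})+O_P(\tau h).$$
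All these bounds are uniform over $\mathcal P$ when $\gamma>2$. This proves (a).

In (b) we have $h^{\gamma-1}=o(\tau h)$, so $\nabla\tilde s(m)=2\nabla^2e(m)g+o_P(\tau h)$. The vector $\sqrt{nh^{d+4}}\,\nabla^2e(m)g$ is a sum of independent centered terms bounded by $C(nh^d)^{-1/2}$. Its covariance tends to $p(m)\int\nabla^2K\,gg^\top\nabla^2K$. Lindeberg's theorem gives (b). □

**Proof of Theorem 2:** Throughout, $b$ is sufficiently small. Let $u=q-p$, $v=\nabla(p+q)$ and $\sigma=s_q-s=v\cdot\nabla u$. By Lemma 1, $\nabla p$ and $\nabla q$ are bounded and Lipschitz. Since $K$ is even, $|u-K_r*u|\le Cr^2$. Taylor's formula also gives $|\nabla u|\le2\|u\|_\infty/r+Cr$. Therefore
$$\|u\|_\infty\le Cr^2,\qquad\|\nabla u\|_\infty\le Cr.\tag{A7}$$
Fix $\ell_0\in[\delta-2\lambda,\delta-\lambda]$, and define
$$M(\ell)=\sup_{\{p\ge\ell\}}|u|,\qquad G=\sup_{\{p\ge\ell_0-b\}}|\nabla\sigma|,\qquad E=r(b^{\gamma-1}+G),\qquad T=\sqrt{\log(1/r)}.$$
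Here $M(\ell)=0$ for $\ell>\max p$. Note that $E\ge r^\gamma$ and $\|K_r*u\|_\infty\le CE$. Steps 1–4 prove that $M(\ell_0)\le e^{CT}E$, and Step 5 bounds $G$.

*Step 1: averaging along the flow.* Let $\Phi_t$ be the flow of $v$, and let $p(x)\ge\ell_0$. The function $p+q$ is nondecreasing along this flow. By (A7), orbits starting in $\bar B(x,r)$ therefore stay in $\{p\ge\ell_0-b\}$. The map $\Phi_t$ is $e^{Ct}$-Lipschitz. So the function
$$u(\Phi_Ty)-u(y)=\int_0^T\sigma(\Phi_ty)\,dt$$
is $e^{CT}G$-Lipschitz on $\bar B(x,r)$. Inserting this in $u(x)=K_r*u(x)+\int K_r(x-y)(u(x)-u(y))\,dy$ gives
$$|u(x)|\le C\sup_{|y-x|\le r}|u(\Phi_Ty)|+e^{CT}E.\tag{A8}$$

*Step 2: long steps between levels.* There is a constant $a_0$ such that $|\nabla p(x)|\ge a_0r$ implies
$$\nabla p(x)\cdot v(x)\ge s(x),\qquad p(\Phi_ty)\ge p(x)+r^2\quad\text{for }|y-x|\le r,\ t\ge1.\tag{A9}$$
The first claim follows from $v=2\nabla p+\nabla u$ and (A7). For the second, a large $a_0$ gives $|v(y)|\ge|\nabla p(x)|$. Since $v$ is Lipschitz, $|v(\Phi_ty)|\ge e^{-Ct}|v(y)|$. So $p+q$ gains at least $cs(x)$ in unit time. By (A7), for $t\ge1$,
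$$p(\Phi_ty)\ge p(x)+cs(x)-r|\nabla p(x)|-Cr^2,$$
and the claim follows for large $a_0$.

By Lemma A1, there is $a_1$ such that $x\in\Omega$ and $\Delta(p(x))\ge a_1r^2$ imply $|\nabla p(x)|\ge a_0r$. Call an interval $[\ell,\ell']\subset[\ell_0,\infty)$ *admissible* if $\Delta\ge a_1r^2$ on it and $\int_\ell^{\ell'}\Delta^{-1}\le c_1(T-1)$.

Suppose $p(x)$ lies in such an interval and $|y-x|\le r$. By (A9), $p(\Phi_ty)\ge\ell$ for $t\ge1$. While $p(\Phi_ty)\in[\ell,\ell']$, its time derivative is at least $c_1\Delta(p(\Phi_ty))>0$. Hence $p(\Phi_Ty)\ge\ell'$, and (A8) gives
$$M(\ell)\le CM(\ell')+e^{CT}E\qquad\text{for admissible }[\ell,\ell'].\tag{A10}$$

*Step 3: short steps at any level.* We claim that
$$M(\ell)\le CT^2M(\ell+r^2)+e^{CT}E\qquad\text{for all }\ell\ge\ell_0.\tag{A11}$$
Let $\ell\le p(x)<\ell+r^2$. If $|\nabla p(x)|\ge a_0r$, then (A8) and (A9) bound $|u(x)|$ as required. Assume from now on that $|\nabla p(x)|<a_0r$. Put $N=M(\ell+r^2)+E$. It suffices to show that $|u(x)|\le CT^2N$.

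By Lemma A1, some $z\in\mathcal Z$ satisfies $|x-z|\le Cr$. For $f\in\{p,q\}$, an *$f$-orbit* is a forward orbit of $\nabla f$. The set
$$H_f=\{f>\ell+r^2+\|u\|_\infty\}$$
is open, $f$-orbits cannot leave it, and $|u|\le N$ on it.

*(i) Three balls.* There are constants $\varrho_0\ge1$, $\varrho_1\ge2\varrho_0$ and $\varrho_2\ge2\varrho_1$ for which the open balls $B_i=B(z,\varrho_ir)$ have two properties:

- $\bar B(x,r)\subset B_0$.
- For $i=0,1$, if an $f$-orbit from $\bar B_i$ reaches $y\in\partial B_{i+1}$, then $\bar B(y,r)\subset H_p\cap H_q$.

To see this, fix $\varrho\ge1$. For small $r$, Lemma A1 and (A7) give, for $y\in\bar B(z,\varrho r)$,
$$c|y-z|-Cr\le|\nabla f(y)|\le C\varrho r,\qquad|f(y)-\ell|\le C\varrho^2r^2,$$
with $c$ and $C$ independent of $\varrho$. If $\varrho_{i+1}$ is large, crossing the shell between radii $\varrho_{i+1}r/2$ and $\varrho_{i+1}r$ raises $f$ by at least $c\varrho_{i+1}^2r^2$. So, within distance $r$ of the exit point,
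$$\min(p,q)\ge\ell+(c\varrho_{i+1}^2-C\varrho_i^2-C\varrho_{i+1})r^2.$$
Now choose $\varrho_0$, $\varrho_1$ and $\varrho_2$ in turn.

Call the configuration *trapped* if all $p$-orbits and $q$-orbits from $\bar B_0$ stay in $B_1$. If it is not trapped, there is $y_0\in\partial B_1$ with $\bar B(y_0,r)\subset H_p\cap H_q$.

*(ii) We have $|\sigma|\le C_0N$ on $B_2$ for a constant $C_0$.* The oscillation of $\sigma$ on $B_2$ is at most $CrG\le CN$.

In the trapped case, the bounded gradient orbits accumulate at critical points. So $\bar B_1$ contains a zero of $s$, where $\sigma\ge0$, and a zero of $s_q$, where $\sigma\le0$. The bound follows.

In the other case, $|v(y_0)|\le Cr$, and $|u|\le N$ on $B(y_0,r)$. Then (A1) gives $|K_r*\sigma(y_0)|\le CN$, and the bound follows again.

*(iii) Comparison along orbits.* Let $Q=\{y\in B_2:s(y)<2C_0N\}$. Every point of $\bar Q$ lies within $C\sqrt N$ of $z$, by Lemma A1, and satisfies $|\nabla u|\le C\sqrt N$, by (ii). Since $\nabla u$ is Lipschitz,
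$$|u(y)-u(y')|\le CN\qquad\text{for }y,y'\in\bar Q.\tag{A12}$$
On $B_2\setminus Q$ we have $s/2\le s_f\le2s$. Also $|f(y)-f(z)|\le|\nabla f(y)||y-z|+C|y-z|^2\le Cs(y)$ there. So an $f$-orbit in $B_2\setminus Q$ satisfies
$$\frac{df}{dt}=s_f\ge c\big(N+|f-f(z)|\big).$$
Since $N\ge r^\gamma$, any orbit segment in $B_2\setminus Q$ lasts at most $CT^2$. In particular, an orbit that never leaves $B_2$ meets $Q$.

Put $\epsilon_p=-1$ and $\epsilon_q=1$. Along an $f$-orbit in $B_2$,
$$2\frac{d}{dt}(\epsilon_fu)=\epsilon_f\sigma+|\nabla u|^2\ge-C_0N.$$
Suppose an $f$-orbit runs from $y$ to $y'$ inside $B_2$. Use (A12) between its first and last visits to $\bar Q$, if there are any. At most two segments remain, each lasting at most $CT^2$. Hence
$$\epsilon_fu(y)\le\epsilon_fu(y')+CT^2N.\tag{A13}$$

*(iv) The trapped case.* Both orbits from any point of $B(x,r)$ meet $Q$. By (A12) and (A13), applied with both choices of $f$, the oscillation of $u$ on $B(x,r)$ is at most $CT^2N$. Since $|K_r*u(x)|\le CE$, we get $|u(x)|\le CT^2N$.

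*(v) The other case.* Fix $f$. Let $O_H$ be the set of points of $\bar B_1$ whose $f$-orbit meets $H_f$ before it first leaves $B_2$. Define $O_Q$ in the same way with $Q$. Both sets are relatively open, and $y_0\in O_H$. By (i) and (iii), they cover $\bar B_1$.

If $x\in O_H$, then (A13) gives $\epsilon_fu(x)\le CT^2N$. Otherwise $x\in O_Q$. Since $\bar B_1$ is connected, some point then belongs to $O_H\cap O_Q$. Its orbit visits a point $y\in Q$. As it cannot leave $H_f$, it lies in $H_f$ at that time or a later one, before leaving $B_2$. So $\epsilon_fu(y)\le CT^2N$ by (A13). By (A12), the same bound holds on all of $Q$. The orbit of $x$ meets $Q$, so (A13) again gives $\epsilon_fu(x)\le CT^2N$.

Taking $f=p$ and $f=q$ bounds $|u(x)|$. This proves (A11).

*Step 4: chaining the levels.* Start at $\ell=\ell_0$. If $\Delta(\ell)\le a_1r^2$, move to $\ell+r^2$ and use (A11). Otherwise, move across the longest admissible interval starting at $\ell$ and use (A10). Stop once $\ell>\max p$.

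There are at most $(2a_1+1)\#\mathcal Z\le C$ short steps. Every long step except possibly the last is either followed by a short step or has $\int\Delta^{-1}=c_1(T-1)$. The integral of $\Delta^{-1}$ over $[\ell_0,\max p]\cap\{\Delta\ge a_1r^2\}$ is at most $C\log(1/r)=CT^2$. So there are at most $CT$ long steps. The product of all the factors in (A10) and (A11) is therefore at most $C^{CT}(CT^2)^C$. After enlarging $C$,
$$M(\ell_0)\le e^{CT}E.\tag{A14}$$

*Step 5: bounding $G$.* The kernel $\psi=K*K$ has integral $1$ and the vanishing moments in (K). Let $p(x)\ge\ell_0-b$. Both $p$ and $q$ exceed $\delta/2$ on $\bar B(x,2b)$, so
$$\nabla\sigma(x)=\nabla(\psi_b*\sigma)(x)+O(b^{\gamma-1}).$$
Also $\nabla^2(\psi_b*u)=(\nabla^2K_b)*(K_b*u)=O(b^{\gamma-1})$. Thus (A1) gives $G\le Cb^{\gamma-1}+Cb^{-1}M(\ell_0-Cb)$.

Substitute this in (A14). Since $r/b=b^{2/(d+4)}$ and $e^{CT}=b^{-o(1)}$, we obtain
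$$M(\ell_0)\le b^{1/(d+4)}\big(b^\gamma+M(\ell_0-Cb)\big)\qquad\text{for all }\ell_0\in[\delta-2\lambda,\delta-\lambda].$$
Start at $\ell_0=\delta-\lambda$ and iterate $\lceil(\gamma+1)(d+4)\rceil$ times. For small $b$, the levels stay in the allowed range. Bounding the last value of $M$ by (A7) gives $M(\delta-\lambda)\le Cb^{\gamma+1/(d+4)}$. □

The proofs of Theorem 3 and Proposition 1 share a construction. Let $\chi$ be smooth and nondecreasing, with $\chi(t)=0$ for $t\le0$ and $\chi(t)=t$ for $t\ge1$. Suppose that $F$ satisfies the following:

- $\nabla F$ is locally Lipschitz, $F\to-\infty$ at infinity, and $\max F>2$.
- $s_F$ has finite $\gamma$-norm on bounded sets, where $\gamma>2$.
- The critical points of $s_F$ in $\{F\ge2\}$ are nondegenerate and lie in $\{F>2\}$.

For a suitable $\vartheta>0$, the function
$$p(x)=\tfrac\delta2\,\chi\big(F(x/\vartheta)\big)\tag{A15}$$
is a compactly supported density. On $\{p>\delta/2\}$, its slope is a constant multiple of $s_F(x/\vartheta)$. So it satisfies (S) and (L) for large $L$ and small $\lambda$.

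We also use $\varphi(t)=-t^4/2+3t^3-6t^2$. Its derivative vanishes only at $0$, and $\varphi''(t)=-6(t-1)(t-2)$. The critical points of $\varphi'^2$ are $0$, $1$ and $2$, and all are nondegenerate. The point $2$ is a local minimum of $\varphi'^2$, with $\varphi'(2)=-4$.

**Proof of Theorem 3:** Apply (A15) to $F=c_0+\varphi(x_1)-\frac12\sum_{i\ge2}x_i^2$, with $c_0$ large. This gives a smooth density $p_0$ with a slope minimum $m$ at which $g=\nabla p_0(m)\ne0$. Take $\lambda$ so small that $p_0$ satisfies (L) with $2\lambda$.

Choose $\psi\in C_c^\infty$ with $\int\psi=0$, $\nabla\psi(0)=0$ and $\nabla^2\psi(0)=I$. Let
$$h=n^{-1/(2\gamma+d+2)},\qquad p_1=p_0+h^{\gamma+1}\psi\big((\cdot-m)/h\big).$$
Then $\|p_1-p_0\|_{\gamma+1,\mathbb R^d}\le C$. Since $\gamma>2$, we also have $p_1\to p_0$ in $C^3$. So for large $L$ and $n$, both densities belong to the restricted class in the theorem.

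We have $\nabla s_{p_1}(m)=2h^{\gamma-1}g$, and $\nabla s_{p_1}$ is $C$-Lipschitz. Every critical point of $s_{p_1}$ is therefore at distance at least $ch^{\gamma-1}$ from $m$. Hence the two sets of minima are at Hausdorff distance at least $ch^{\gamma-1}$.

The Kullback–Leibler divergence between the two sample laws is at most
$$n\int\frac{(p_1-p_0)^2}{p_0}\le Cnh^{2\gamma+2+d}=C.$$
Any test between two laws with divergence at most $C$ has maximal error probability at least $e^{-C}/4$ [17, Theorem 2.2]. Applying this to the test that selects the set nearer to $\check{\mathcal S}$ proves the theorem. □

**Proof of Theorem 4:** Let $nh^{d+6}\to c_*$, and put $g=\nabla p(z)$ and $A=\nabla^2s(z)$. The bounds (A4) and (A5) require only $h\to0$. Uniformly for $|y|\le1$, they give
$$\bar s(z+hy)-\bar s(z)=\tfrac12h^2y^\top Ay+o(h^2),\qquad\sqrt{nh^{d+2}}\,\Pi(z+hy)=o_P(1).$$
By Lemma A3, the process $y\mapsto\sqrt{nh^{d+2}}\,\nabla e(z+hy)$ has $C^1$ norm $O_P(1)$ on the unit ball. So it is tight in $C(\bar B(0,1))$. Since $nh^{d+2}\to\infty$, the term $|\nabla e|^2$ in $\Xi$ is negligible. Lindeberg's theorem now gives, in $C(\bar B(0,1))$,
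$$\sqrt{nh^{d+2}}\big(\tilde s(z+hy)-\bar s(z)\big)\ \Rightarrow\ \tfrac12\sqrt{c_*}\,y^\top Ay+2\sqrt{p(z)}\int g\cdot\nabla K(y-t)\,W(dt),$$
where $W$ is Gaussian white noise.

A Gaussian law on a separable Banach space has full support if every nonzero continuous linear functional has positive variance [18, Section 3.6]. Here a functional is a signed measure $\nu$ on the ball. Zero variance means that $\int g\cdot\nabla K(y-t)\,\nu(dy)=0$ for all $t$. The Fourier transforms of $\nu$ and $g\cdot\nabla K$ are entire, and the second is not identically zero. So $\nu=0$, and the limit has full support.

Fix $\#\mathcal S+1$ disjoint closed balls inside the unit ball. Consider the continuous functions that, on each of these balls, are smaller at the center than anywhere on the boundary. They form a nonempty open set, and each has at least $\#\mathcal S+1$ local minima. Also $\hat p_h>\delta$ on $\bar B(z,h)$ w.h.p. The portmanteau theorem completes the proof. □

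**Proof of Corollary 1:** Write $\hat s=\bar s+\Xi$, now with $\bar s=|\nabla p_h|^2$. The added smoothness and (K) give $\nabla^j(p_h-p)=O(h^{\gamma-1})$ for $j=1,2$, and $\nabla^3(p_h-p)=o(1)$. So (A4) holds for this $\bar s$. The proofs of Theorems 1 and 4 then apply with $\Pi=0$. □

**Proof of Proposition 1:** Choose a smooth function $\eta$ with $\eta(t)=t$ for $t\le1$, $\eta''<0$ on $(1,\infty)$, and $\eta(t)\to-\infty$ as $t\to\infty$. Let $\Lambda(t)=\int_0^t\operatorname{sgn}(y)\eta(y)\,dy$. Then $\Lambda(t)=t|t|/2$ for $t\le1$, and $\Lambda\to-\infty$ at both ends. Its slope $\eta^2$ is smooth and has three critical points, all nondegenerate.

Take $\zeta,\beta\in C_c^\infty(\mathbb R)$ with $\zeta=1$ on $[-1,1]$, $\beta(2)=0$ and $\beta'(2)=1$. For $\varepsilon>0$, put $\nu=e^{\varepsilon\beta}$ and $\mu=-\varepsilon\varphi'\beta'/2$, so that $2\mu\nu+\varphi'\nu'=0$. Define
$$F=c_0+\Lambda(x_1)+\varphi(x_2)-\frac12\sum_{i\ge3}x_i^2+\frac{\zeta(x_1)}2\Big(\mu(x_2)x_1^2+(\nu(x_2)-1)x_1|x_1|\Big).$$
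This function has a locally Lipschitz gradient and is smooth off $\{x_1=0\}$. For $|x_1|<1$, the term $(2\mu\nu+\varphi'\nu')x_1|x_1|$ in $s_F$ vanishes, which leaves
$$s_F=\varphi'^2+\sum_{i\ge3}x_i^2+(\mu^2+\nu^2+\varphi'\mu')x_1^2+\tfrac14(\mu'^2+\nu'^2)x_1^4+\tfrac12\mu'\nu'x_1^3|x_1|.$$
Here $\varphi$, $\mu$ and $\nu$ are evaluated at $x_2$. Thus $s_F$ has locally Lipschitz third derivatives.

As $\varepsilon\to0$, $s_F$ converges locally in $C^2$ to $\eta(x_1)^2+\varphi'(x_2)^2+\sum_{i\ge3}x_i^2$, a Morse function with nine critical points. Fix $c_0$ large and then $\varepsilon$ small. Construction (A15) applies, and $m_0=(0,2,0,\dots,0)$ is a local minimum of $s_F$ with $F(m_0)>2$.

Let $\kappa=\int|y_1|K(y)\,dy$ and $F_h=K_h*F$. Near $m_0$ we have $\partial_1F=\mu x_1+\nu|x_1|$. Since $K$ is even, at $m_0$,
$$\partial_1F_h=\kappa h+O(h^2),\quad\partial_{11}F_h=2\varepsilon+O(h),\quad\partial_2F_h=-4+O(h),\quad\partial_{12}F_h=\varepsilon\kappa h+O(h^2),$$
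and $\partial_{1i}F_h=0$ for $i\ge3$. Hence
$$\partial_1|\nabla F_h|^2(m_0)=-4\varepsilon\kappa h+O(h^2).$$
After rescaling, the gradient of $|\nabla p_h|^2$ at $m=\vartheta m_0$ has norm at least $ch$.

Apply (A2) to $p$ and its affine Taylor polynomial at any point. Since $\Gamma_h$ vanishes on affine functions, this gives $|\nabla^2\Gamma_h(p)|\le C$. So $|\nabla p_h|^2=K_h*s-\Gamma_h(p)$ has Hessian bounded by $C$. By (A6), w.h.p. $|\nabla\hat s(m)|\ge ch$ and $|\nabla^2\hat s|\le C$ on $B(m,h)$. Therefore $\hat s$ has no critical point within a fixed small multiple of $h$ from $m$. □
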